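# Learning Nash Equilibria by Choosing the Regularizer: Generic Bimatrix Games and Regular Rank-1 Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimistic mirror descent (OMD) converges to a Nash equilibrium (NE) in zero-sum games, but it has been observed to cycle already when $A+B$ has rank one. We determine how much of this failure is due to the choice of regularizer.

We prove that a regular NE of a bimatrix game is locally attracting for OMD, under some game-dependent regularizers and step size, if and only if it has index $+1$ and is not a mixed equilibrium on whose support the game is a weighted potential game. Almost every bimatrix game has such an NE. As a consequence, one fixed no-regret algorithm, OMD restarted with random regularizers, converges almost surely in self-play to an exact NE of almost every bimatrix game. Each player observes only her own exact payoff vectors. The convergence is eventually geometric, but we do not bound the waiting time.

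For rank-1 games whose equilibria are all regular, neither restarts nor randomness are needed. If the row player adds a sufficiently large rank-one term to the Euclidean regularizer, the last iterate converges to an NE from every initial state.

## 1 Introduction

Optimistic mirror descent (Rakhlin & Sridharan, 2013) is a standard no-regret method whose iterates, and not only their averages, can converge to a mixed equilibrium. Convergence is known for zero-sum games (Daskalakis & Panageas, 2019; Wei et al., 2021) and under Minty-type conditions (Mertikopoulos et al., 2019). Optimism matters here: under continuous-time follow-the-regularized-leader, only strict equilibria are asymptotically stable (Flokas et al., 2020).

Patris & Panageas (2024) asked which two-player games, other than zero-sum and potential games, admit online learning algorithms that converge to an NE. They treated the rank-1 games of Kannan & Theobald (2010), which are solvable in polynomial time (Adsul et al., 2021). They showed that these games can violate the Minty condition, and they found a limit cycle of optimistic gradient ascent numerically. Their remedy is a binary search over auxiliary zero-sum games, which returns an $\epsilon$-NE as a time average after $O(\epsilon^{-2}\log(1/\epsilon))$ rounds. They left rank two open. Their work suggests a more basic question:

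*Which equilibria can optimistic mirror descent itself learn, if the players may choose their regularizers?*

**Our contributions and technical overview.** We answer this question for regular equilibria of bimatrix games of every rank. We assume exact payoff-vector feedback throughout.

1. *A characterization (Theorem 3.4).* A regular NE can be made locally attracting exactly when its index is $+1$ and it is not *cooperative*, meaning a mixed NE on whose support the players have proportional incentives. The regularizers depend on the game. The exception occurs in a rank-2 game with a unique NE, and the characterization fails on an open set of three-player games.
2. *One algorithm for almost all games (Theorem 3.6).* Suitable regularizers fill an open set, so the players can find them by private random draws. This gives a game-independent no-regret algorithm whose last iterate converges almost surely, in self-play, to an exact NE of almost every bimatrix game.
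3. *Global convergence at rank one (Theorem 3.10).* Suppose that $A+B=ab^\top$ and all equilibria are regular. Let the column player use the Euclidean regularizer, and let the row player use $\frac12\|x\|^2+\frac\tau2(a^\top x)^2$. For a small constant step size and all $\tau$ above a game-dependent threshold, every orbit converges geometrically to an NE. There is no outer search, coordinator or averaging.

The first result reduces stability to factoring a matrix into four positive definite matrices. The classical exception to such factorizations, the negative scalar matrices (Ballantine, 1968), corresponds precisely to cooperative equilibria. In the third result, the extra term makes $a^\top x$ move slowly, and the game is strategically zero-sum while this quantity is fixed. The hard step is to exclude small persistent oscillations, which we do with a Minty inequality whose comparator moves with the iterate.

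These results concern convergence of the iterates. We do not improve the worst-case rate of Patris and Panageas. For general games, a polynomial waiting time should not be expected (Chen et al., 2009).

**Related work.** Index $+1$ is a classical necessary condition for dynamic stability (Demichelis & Ritzberger, 2003). Hofbauer (2000) proposed it as the mark of a learnable equilibrium, and finding such an equilibrium is PPADS-complete (Kontogiannis et al., 2026).

Spectral criteria for optimistic gradient methods in unconstrained bilinear games appear in Anagnostides et al. (2022) and de Montbrun & Renault (2022). Lemma 2.4 adapts them. So & Ma (2025) study a stability condition imposed for *all* preconditioners, whereas we ask for *some*. Shamma & Arslan (2005) and Toonsi & Shamma (2023) stabilize mixed equilibria with higher-order controllers that are not required to have low regret.

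Random resampling drives regret testing (Foster & Young, 2006), a variant of which converges almost surely in generic games under weaker feedback than ours (Germano & Lugosi, 2007). Our algorithm resamples only finitely often and then converges geometrically. Separation of time scales was used by Leslie & Collins (2003). The moving comparator is related to the linear deviations studied by Ahunbay & Bichler (2025) and Cai et al. (2025).

## 2 Preliminaries

### 2.1 Notation and definitions

A bimatrix game is a pair $A,B\in[-1,1]^{n\times m}$ with $n,m\ge2$. We leave payoffs unscaled in examples. A profile is a point $z=(x,y)\in Z=\Delta_n\times\Delta_m$. Put
$$F(z)=(Ay,\;B^\top x),\qquad \mathrm{Gap}(z)=\max_{w\in Z}\langle F(z),w-z\rangle .$$
A profile is an NE if its gap is zero, and an $\epsilon$-NE if its gap is at most $\epsilon$.

Norms are Euclidean or spectral, and $\|v\|_H^2=v^\top Hv$. The operator $F$ is Lipschitz with constant $L=\max\{\|A\|,\|B\|\}$. We write $x(S)=\sum_{i\in S}x_i$.

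### 2.2 Regular equilibria and rank-1 games

Let $z^\star=(x^\star,y^\star)$ be an NE with supports $I$ and $J$. Let $T_I$ be the space of vectors supported on $I$ whose entries sum to zero, and define $T_J$ likewise. Fix orthonormal bases of both. A bar denotes the restriction of a bilinear form to $T_I\times T_J$, or the orthogonal projection of a vector onto $T_I$ or $T_J$.

**Definition 2.1.** The equilibrium $z^\star$ is *regular* if every action outside the supports is strictly suboptimal, $|I|=|J|=d+1$, and the $d\times d$ matrices $\bar A,\bar B$ are invertible. Its *index* is the sign of $(-1)^d\det\bar A\det\bar B$, which is $+1$ when $d=0$. A game is regular if all its equilibria are regular.

Almost every game is regular (Harsanyi, 1973). A regular game has finitely many equilibria, and their indices sum to $1$ (Shapley, 1974; Ritzberger, 1994).

**Definition 2.2.** A regular NE is *cooperative* if $d\ge1$ and $\bar B$ is a positive multiple of $\bar A$. Equivalently, it is not pure and the $I\times J$ subgame is a weighted potential game.

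A cooperative NE has index $(-1)^d$. For $d\ge2$, proportionality of $\bar A$ and $\bar B$ is a condition of measure zero. Hence almost every game has an NE of index $+1$ that is not cooperative.

A *rank-1 game* has $A+B=a_0b_0^\top$. We shift and scale $a_0$ to a vector $a$ with smallest entry $0$ and largest entry $1$. If $a_0$ is constant, any such $a$ will do. Then $A+B-ab^\top$ has identical rows for some $b$ with $\|b\|_\infty\le4$. With $\lambda(z)=a^\top x\in[0,1]$,
$$\langle F(z)-F(z'),z-z'\rangle=\big(\lambda(z)-\lambda(z')\big)\,b^\top(y-y'),\qquad \bar A+\bar B=\bar a\bar b^\top. \tag{1}$$

### 2.3 Basic background on optimistic mirror descent

A *regularizer* is either a $C^2$ function with positive definite Hessian on a neighborhood of the simplex, or the negative entropy. Given regularizers $R_1,R_2$, let $D$ be the Bregman divergence of $R_1(x)+R_2(y)$. For a step size $\eta>0$, the updates are
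$$z_t=\arg\max_{z\in Z}\{\eta\langle F(z_{t-1}),z\rangle-D(z,\hat z_{t-1})\},\qquad
\hat z_t=\arg\max_{z\in Z}\{\eta\langle F(z_t),z\rangle-D(z,\hat z_{t-1})\}. \tag{OMD}$$
For the entropy we mean the multiplicative update, which is defined on the closed simplex. Both maximizations split between the players, and each player uses only her own payoff vectors. The profile played is $z_t$, and the *state* is $(z_t,\hat z_t)$.

**Definition 2.3.** An NE $z^\star$ is *attracting* if the fixed state $(z^\star,z^\star)$ is locally exponentially stable. It is *unstable* if that state is not Lyapunov stable.

**Lemma 2.4.** *Let $z^\star$ be regular. Let $P$ and $Q$ be the inverses of the Hessians of $R_1$ and $R_2$ at $z^\star$ along $T_I$ and $T_J$, and put $M=P\bar AQ\bar B^\top$. The update is $C^1$ near $(z^\star,z^\star)$. Apart from eigenvalues in $[0,1)$, the eigenvalues of its Jacobian there are the roots $\rho$ of*
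$$\rho^2-(1+2\nu)\rho+\nu=0,\qquad \nu=\pm\eta\sqrt\sigma,\quad \sigma\in\operatorname{spec}M. \tag{2}$$
*If $-\frac14\le\eta^2\sigma<0$, the roots associated with $\sigma$ lie in the open unit disc. If $\sigma>0$, one of them exceeds $1$.*

We measure movement by $d_t^2=\|z_t-\hat z_{t-1}\|^2+\|\hat z_t-z_t\|^2$.

**Lemma 2.5.** *In a regular game with quadratic regularizers, every orbit with $d_t\to0$ converges geometrically to an NE.*

## 3 Learning Nash equilibria with a suitable regularizer

We begin with two examples and then state the results. Proofs not given here are in Appendices A and B.

### 3.1 Technical challenges

The eigenvalues $\nu$ in (2) come in opposite pairs, and one root is $\rho=1+\nu+O(\nu^2)$. Stability for all small step sizes therefore requires the *entire* spectrum of $M$ to be real and negative. This is automatic in zero-sum games. It can also be arranged far from them.

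**Example 3.1 (Shapley's game).** Let $A$ be the $3\times3$ identity and $B$ a cyclic permutation matrix (Shapley, 1964). The unique NE is uniform. In the orthonormal basis along $(1,-1,0)$ and $(1,1,-2)$, the matrix $\bar A$ is the identity and $\bar B$ is a rotation by $\pm2\pi/3$. With Euclidean regularizers, the NE is thus unstable for all small $\eta$.

Now let both players use $\frac12(x_1^2+x_2^2+6x_3^2)$. Then $P=Q=\operatorname{diag}(1,3/13)$, so $\operatorname{tr}M=-89/169$ and $\det M=9/169$. Since $89^2>36\cdot169$, both eigenvalues are real and negative. The NE is attracting for all small $\eta$.

Sometimes no choice helps. The next game is adapted from Hofbauer (2000); see also von Schemde & von Stengel (2008).

**Example 3.2 (verified in Appendix A.1).** The rows are $i\in\mathbb Z_3$, and the columns are $i$ and $i'$ for $i\in\mathbb Z_3$. Row $i$ earns $1$ against $i$ and $i'$, and $0$ otherwise. Against $x$, column $i$ earns $10x_i$ and column $i'$ earns $5x_i+11x_{i+1}-10x_{i+2}$.

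After adding constants to the columns of $A$, this game has rank two. Its unique NE is regular and cooperative. By Theorem 3.4, it is unstable for all regularizers and all step sizes.

### 3.2 Main results

**Which equilibria can be learned.** We use the following theorem of Sourour (1986). If $G$ is a real invertible nonscalar $d\times d$ matrix, and $\beta_i,\gamma_i$ are reals with $\prod_i\beta_i\gamma_i=\det G$, then $G=G_1G_2$ for real matrices with eigenvalues $(\beta_i)$ and $(\gamma_i)$ respectively.

**Lemma 3.3.** *Let $d\ge1$ and $(-1)^d\det\bar A\det\bar B>0$. If $\bar B$ is not a positive multiple of $\bar A$, there are positive definite $P,Q$ such that $P\bar AQ\bar B^\top$ has $d$ distinct negative eigenvalues.*

*Proof.* The matrix $G=-\bar A^{-\top}\bar B^\top$ has positive determinant and is not a negative scalar. Hence $G=G_1G_2$, where each factor has distinct positive eigenvalues. This follows from Sourour's theorem, or from a diagonal factorization if $G$ is a positive scalar. Write $G_1=X\Gamma X^{-1}$ with $\Gamma$ positive and diagonal, and set
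$$P=X\Gamma^{-1}X^\top,\qquad Q=\bar A^{-1}X^{-\top}X^{-1}\bar A^{-\top}.$$
Both are positive definite, and $P\bar AQ\bar A^\top=G_1^{-1}$. Since $\bar B^\top=-\bar A^\top G$, we get $P\bar AQ\bar B^\top=-G_1^{-1}G=-G_2$. $\square$

**Theorem 3.4 (Characterization).** *Let $z^\star$ be a regular NE of a bimatrix game.*

*(a) If $z^\star$ has index $-1$ or is cooperative, it is unstable for all regularizers and all $\eta>0$.*

*(b) Otherwise, there is a nonempty open set of pairs of quadratic regularizers, each of which makes $z^\star$ attracting for all sufficiently small $\eta$.*

*(c) If the game is regular, a single pair of smooth regularizers makes all the equilibria in (b) attracting for all sufficiently small $\eta$.*

**Remark 3.5.** For three players, there is an open set of games having a regular NE of index $+1$ that, under every choice of regularizers, is unstable for all sufficiently small $\eta$. See Appendix A.3.

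**One algorithm for almost all games.** The players need not know the game to exploit Theorem 3.4. We describe the algorithm for the row player, who observes $g_t=Ay_t$. The column player runs it independently on his own payoff vectors.

> **Algorithm 1: OMD with a random regularizer**
>
> 1. To start a phase, draw $\hat x$ uniformly from $\Delta_n$. Draw an $n\times n$ standard Gaussian matrix $W$, and set $H_1=\mathrm{Id}+WW^\top$.
> 2. Play $\hat x$ in the first round of the phase. For all other updates, follow (OMD) with the regularizer $\frac12x^\top H_1x$.
> 3. Use step size $2^{-j}$, where $j\ge0$ is the least integer with $\sum\|g_s-g_{s-1}\|^2\le4^j$. The sum is over pairs of consecutive completed rounds of the current phase.
> 4. After round $2^k$, for $k\ge1$, start a new phase with probability $\frac12\min\{1,V_k\}$, where
> $$V_k=\sum_{2^{k-1}<t\le2^k}\big(\|x_t-x_{t-1}\|^2+\|g_t-g_{t-1}\|^2\big).$$

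**Theorem 3.6.** *For fixed $n$, Algorithm 1 has expected regret $O(\sqrt T\log T)$ against any sequence of payoff vectors in $[-1,1]^n$.*

*Suppose that the game is regular and has an NE of index $+1$ that is not cooperative. Suppose also that the rows of $B$ are not all equal and the columns of $A$ are not all equal. These conditions hold for almost every game. If both players run Algorithm 1, then almost surely there are finitely many phases and $z_t$ converges geometrically to an NE, with random constants. In particular, $\sum_t\mathrm{Gap}(z_t)<\infty$.*

**Global convergence in rank-1 games.** For a rank-1 game, fix $0<\eta\le1/(8L)$ and take
$$R_1(x)=\tfrac12\|x\|^2+\tfrac\tau2(a^\top x)^2,\qquad R_2(y)=\tfrac12\|y\|^2. \tag{3}$$
Let $Z_\ell=\{z\in Z:\lambda(z)=\ell\}$. Let $\Sigma$ be the set of profiles that are equilibria within their own slice:
$$\Sigma=\{z\in Z:\langle F(z),w-z\rangle\le0\ \text{ for all }w\in Z_{\lambda(z)}\}.$$
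The analysis has three steps. First, the orbit stays near $\Sigma$.

**Lemma 3.7.** *For every $\alpha>0$ and all sufficiently large $\tau$, every orbit satisfies $d_t\le\alpha$ and $\operatorname{dist}(z_t,\Sigma)\le\alpha$ for all large $t$.*

Second, the slow coordinate cannot keep crossing a level in both directions unless an equilibrium lies near that level. This is a dynamic counterpart of the sign-preservation lemma of Patris & Panageas (2024, Lemma 3.5).

**Lemma 3.8.** *Let the game be regular and $\delta>0$. For all sufficiently large $\tau$ and every orbit, there is an NE $z^\star$ with $|\lambda(z_t)-\lambda(z^\star)|\le\delta$ for all large $t$.*

Third, no oscillation survives near such a level.

**Lemma 3.9.** *Let the game be regular and let $z^\star$ be an NE. There is $\delta>0$ such that, for all sufficiently large $\tau$, every orbit that eventually satisfies $|\lambda(z_t)-\lambda(z^\star)|\le\delta$ has $d_t\to0$.*

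**Theorem 3.10 (Rank-1 games).** *Let $(A,B)$ be a regular rank-1 game and $0<\eta\le1/(8L)$. There is $\tau_0$, depending on the game and on $\eta$, with the following property. For all $\tau\ge\tau_0$, (OMD) with the regularizers (3) converges geometrically to an NE from every initial state. The attracting equilibria are exactly those of index $+1$.*

Without regularity, the same dynamics has a polynomial guarantee for averages. It is slower than that of the binary search.

**Proposition 3.11.** *In any rank-1 game, let $0<\eta\le\min\{1,1/(8L)\}$, $0<\epsilon<1$, $K=\lceil1/(\eta\epsilon)\rceil$ and $\tau=(K/\epsilon)^2$. Within $O(\eta^{-3}\epsilon^{-5})$ rounds, some convex combination of $2K$ consecutive iterates is an $O(\epsilon)$-NE. The implied constants are absolute.*

## 4 Conclusion

For generic two-player games, the index is the only obstruction to making an equilibrium locally attracting for optimistic mirror descent. In regular rank-1 games, an explicit change to one player's regularizer gives global convergence. At rank two, there is a regular game in which no regularizers give even local stability.

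Two questions remain open. Does almost every bimatrix game admit fixed regularizers for which OMD converges globally? How large must $\tau_0$ be in Theorem 3.10, in terms of the conditioning of the game?

## A Appendix

### A.1 The game of Example 3.2

Consider any NE, and suppose that $x_{i+2}=0<x_{i+1}$ for some $i$. Then column $i'$ strictly beats both $i+1$ and $(i+1)'$. Row $i+1$ therefore earns $0$ and is not a best response, a contradiction. So $x$ has full support, and each pair $\{i,i'\}$ has probability $1/3$.

Let $v\ge10/3$ be the column player's payoff, and let $S=\{i:10x_i<v\}$. For $i\in S$, column $i'$ must earn $v$. The primed payoffs sum to $6<3v$, so $S\ne\mathbb Z_3$. If $S$ is nonempty, some $i\in S$ has $i+2\notin S$. Column $i'$ then earns at most $(5+11-10)v/10<v$, a contradiction.

Hence $x$ is uniform. The primed columns earn $2<10/3$, so $y$ is uniform on the unprimed columns. This NE is regular, with $d=2$ and $\bar B=10\bar A$.

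Adding constants to the columns of $A$ changes neither the equilibria nor (OMD). In this way we can make the first row of $A+B$ vanish. The rank is then two, since $\bar A+\bar B$ is invertible.

### A.2 Proofs of Lemmas 2.4 and 2.5

*Proof of Lemma 2.4.* For a smooth regularizer, $x_t$ is supported on the largest coordinates of
$$\eta Ay_{t-1}-\nabla R_1(x_t)+\nabla R_1(\hat x_{t-1}).$$
Near the fixed state, this vector is close to $\eta Ay^\star$, and $x_t$ is close to $x^\star$. By regularity, the support of $x_t$ is exactly $I$. The same argument applies to the other updates. So the update maps nearby states into the face of $z^\star$, and it is $C^1$ by the implicit function theorem.

The entropic update is smooth and preserves that face. To first order, it multiplies the weight of an unused action by $e^{-\eta\gamma}$, where $\gamma>0$ is the action's payoff deficit. In both cases, the eigenvalues transverse to the face lie in $[0,1)$.

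On the face, write $u_t=z_t-z^\star$ and $\hat u_t=\hat z_t-z^\star$. Differentiating the optimality conditions gives
$$u_t=\hat u_{t-1}+Nu_{t-1},\qquad \hat u_t=\hat u_{t-1}+Nu_t,\qquad N=\eta\begin{pmatrix}0&P\bar A\\ Q\bar B^\top&0\end{pmatrix}. \tag{4}$$
For quadratic regularizers, these equations are exact. The eigenvalues of $N$ are $\pm\eta\sqrt\sigma$. The Jacobian on the face is $\left(\begin{smallmatrix}N&\mathrm{Id}\\N^2&\mathrm{Id}+N\end{smallmatrix}\right)$, and triangularizing $N$ gives (2).

If $\nu=i\omega$ with $0<|\omega|\le\frac12$, the roots satisfy $|\rho|^2=\frac12(1\pm\sqrt{1-4\omega^2})<1$. If $\nu>0$, the polynomial in (2) equals $-\nu$ at $\rho=1$, so it has a root above $1$. $\square$

*Proof of Lemma 2.5.* By the optimality conditions, every limit point of the orbit is an NE. There are finitely many equilibria and the steps tend to zero, so the orbit converges. It therefore eventually obeys (4) exactly. An orbit of a linear map that tends to zero does so geometrically. $\square$

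### A.3 Proofs of Theorem 3.4 and Remark 3.5

A fixed point of a $C^1$ map is exponentially stable if the Jacobian has spectral radius below $1$. It is unstable if the spectral radius exceeds $1$.

*Part (a).* If the index is $-1$, then $\det(-M)<0$, so $M$ has a positive eigenvalue. If $z^\star$ is cooperative, then $M$ is a positive multiple of $P(\bar AQ\bar A^\top)$. This is a product of two positive definite matrices, so its eigenvalues are positive. In both cases, Lemma 2.4 gives instability.

*Part (b).* If $d=0$, any regularizers work by Lemma 2.4. Otherwise take $P,Q$ from Lemma 3.3, and extend $P^{-1},Q^{-1}$ to positive definite forms on $\mathbb R^n,\mathbb R^m$. Having distinct negative eigenvalues is an open condition on a real matrix. Lemma 2.4 now gives the claim.

*Part (c).* Let $(x^i,y^i)$ be the equilibria in question, and let $H^i$ be the row Hessians from (b). The points $x^i$ are distinct, because at a regular NE the strategy $x$ determines both supports and hence $y$. Put
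$$f_i(x)=\tfrac12\|x-x^i\|_{H^i}^2+C\big(\|x\|^2-\|x-x^i\|^2\big).$$
The second term is affine in $x$. For large $C$, the function $f_i$ exceeds all the others near $x^i$. Mollifying $\max_if_i$ at a small scale gives a smooth strongly convex function with Hessian $H^i$ at $x^i$. Do the same for the column player, and apply Lemma 2.4. $\square$

*Proof of Remark 3.5.* Let three players have three actions each, and let each earn $1$ for every opponent whose action she matches. At the uniform NE, the derivative of the payoff vectors on the tangent spaces is $E=(\mathbf 1\mathbf 1^\top-\mathrm{Id}_3)\otimes\mathrm{Id}_2$. The index is the sign of $\det(-E)$, which is positive. The diagonal blocks of $E^{-1}$ equal $-\frac12\mathrm{Id}_2$.

In every nearby game, this NE persists with index $+1$. The diagonal blocks of $E$ remain zero, and those of $E^{-1}$ have negative definite symmetric part. The linearization is (4) with $N=\eta\mathcal PE$, where $\mathcal P$ is block diagonal and positive definite.

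Since $\operatorname{tr}(\mathcal PE)=0$, either some eigenvalue has positive real part or all are imaginary. The latter would give $\operatorname{tr}(E^{-1}\mathcal P^{-1})=0$, whereas this trace is negative. So for small $\eta$, some root $\rho=1+\nu+O(\nu^2)$ lies outside the unit disc. $\square$

### A.4 Proof of Theorem 3.6

*Regret.* Within a phase, the optimality conditions and $H_1\succeq\mathrm{Id}$ give the standard bound
$$\langle g_t,w-x_t\rangle\le\frac{\|w-\hat x_{t-1}\|_{H_1}^2-\|w-\hat x_t\|_{H_1}^2}{2\eta_t}+\frac{\eta_t}2\|g_t-g_{t-1}\|^2,$$
with $g_{t-1}$ replaced by $0$ in the first round. The step sizes are nonincreasing, and $1/\eta_t=O(\sqrt T)$. The rounds with step size $2^{-j}$ contribute $O(2^j)$ to the sum of the last terms. A phase thus has regret $O(\|H_1\|\sqrt T)$. There are $O(\log T)$ phases and $\mathbb E\|H_1\|<\infty$, which proves the bound.

*Finitely many phases.* Let $z^\star$ be an NE of index $+1$ that is not cooperative. Dividing both regularizers by $\eta$ is equivalent to using step size $\eta$. By Theorem 3.4(b) and continuity of the spectral radius, an open set of pairs $H_1,H_2\succ\mathrm{Id}$ makes $z^\star$ attracting at step size $1$.

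Consider a joint draw of matrices and starting points, and its orbit at step size $1$ without restarts. Call the draw *good* if the squared changes of both players' strategies and payoff vectors along this orbit sum to at most $1/2$. For each pair in the open set above, all starting points near $z^\star$ give good draws. By Fubini's theorem, a joint draw is good with some probability $p_0>0$.

Suppose both players restart after the same round and the draw is good. With probability at least $1/4$, neither restarts at the next opportunity. The step sizes stay at $1$, and the probabilities of all later restarts sum to at most $1/4$. So with probability at least $3/16$, nobody restarts again.

Now suppose only that someone, say the row player, restarts after round $2^k$. The map $x\mapsto B^\top x$ is not constant on $\Delta_n$. Hence there is $c\in(0,1)$, depending only on the game, such that her fresh point satisfies
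$$\|\hat x-x_{2^k}\|\ge c\quad\text{and}\quad\|B^\top(\hat x-x_{2^k})\|\ge c$$
with probability at least $1/2$. Both players then have $V_{k+1}\ge c^2$. So both restart after round $2^{k+1}$ with probability at least $c^4/4$.

Thus, after any restart and whatever the history, the next opportunity is the last restart with probability at least $3p_0c^4/128$. Almost surely there are finitely many phases.

*Convergence.* By the conditional Borel–Cantelli lemma, almost surely $\sum_k\min\{1,V_k\}<\infty$ for both players, and hence $\sum_kV_k<\infty$. The step sizes are therefore eventually constant and can be absorbed into the regularizers. Moreover $z_t-z_{t-1}\to0$.

Nonexpansiveness of the projection gives $\|\hat x_t-x_t\|\le\|g_t-g_{t-1}\|\to0$, and likewise for the column player. So $d_t\to0$, and Lemma 2.5 applies. The gaps are summable because $\mathrm{Gap}$ is Lipschitz. $\square$

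## B Rank-1 games

### B.1 Basic inequalities

Let $H=\operatorname{diag}(\mathrm{Id}+\tau aa^\top,\mathrm{Id})$, $\lambda_t=\lambda(z_t)$ and $\hat\lambda_t=\lambda(\hat z_t)$. The optimality conditions of (OMD) say that for all $w\in Z$,
$$\langle\eta F(z_{t-1})-H(z_t-\hat z_{t-1}),w-z_t\rangle\le0,\qquad
\langle\eta F(z_t)-H(\hat z_t-\hat z_{t-1}),w-\hat z_t\rangle\le0. \tag{5}$$
Put
$$e_t^2=\|z_t-\hat z_{t-1}\|_H^2+\|\hat z_t-z_t\|_H^2=d_t^2+\tau(\lambda_t-\hat\lambda_{t-1})^2+\tau(\hat\lambda_t-\lambda_t)^2.$$
Taking $w=\hat z_{t-1}$ in (5) shows that $z_t$ and $\hat z_t$ are within $H$-distance $\sqrt2/8$ of $\hat z_{t-1}$. Hence $e_t\le1$, and the numbers $\hat\lambda_{t-1},\lambda_t,\hat\lambda_t$ are within $\tau^{-1/2}$ of each other.

Add the second inequality of (5) to the first one taken at $w=\hat z_t$, and use
$$2\eta\langle F(z_t)-F(z_{t-1}),\hat z_t-z_t\rangle\le\tfrac14\|z_t-z_{t-1}\|\,\|\hat z_t-z_t\|\le\tfrac14d_t^2+\tfrac18d_{t-1}^2.$$
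For $t\ge2$ and all $w\in Z$, this gives
$$2\eta\langle F(z_t),w-z_t\rangle\le\|w-\hat z_{t-1}\|_H^2-\|w-\hat z_t\|_H^2-e_t^2+\tfrac14d_t^2+\tfrac18d_{t-1}^2. \tag{6}$$

Call a triple $(z,\mu,\ell)\in Z\times\mathbb R\times[0,1]$ *$\alpha$-tilted* if $|\lambda(z)-\ell|\le\alpha$ and
$$\langle F(z),w-z\rangle\le\mu(\lambda(w)-\ell)+\alpha\quad\text{for all }w\in Z.$$
Such a triple has $\mathrm{Gap}(z)\le|\mu|+\alpha$.

**Lemma B.1.** *Let $(z,\mu,\ell)$ and $(z',\mu',\ell')$ be $\alpha$-tilted, with $\mu>0>\mu'$ and $|\ell-\ell'|\le\alpha\le1/3$. Then some convex combination of $z$ and $z'$ has gap at most $22\alpha$.*

*Proof.* We always have $\langle F(z),w-z\rangle\ge-4$. Taking $\lambda(w)=0$ for the first triple gives $\mu\ell\le5$. Taking $\lambda(w)=1$ for the second gives $|\mu'|(1-\ell')\le5$. Since $\ell+(1-\ell')\ge2/3$, we obtain $\min\{\mu,|\mu'|\}\le15$.

Choose $\theta$ with $\theta\mu=(1-\theta)|\mu'|$, so that $\theta\mu\le15$. Averaging the two inequalities with weights $\theta$ and $1-\theta$ gives the right-hand side $\theta\mu(\ell'-\ell)+\alpha\le16\alpha$. By (1), passing to the averaged profile adds $\theta(1-\theta)(\lambda(z)-\lambda(z'))\,b^\top(y-y')\le6\alpha$. $\square$

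**Lemma B.2.** *Let $z^\star$ be regular. For all large $\tau$, the recursion (4) has no eigenvalue of modulus one, and $z^\star$ is attracting exactly when its index is $+1$.*

*Proof.* Here $Q=\mathrm{Id}$ and $P=(\mathrm{Id}+\tau\bar a\bar a^\top)^{-1}$. If $\bar a=0$, then $M=-\bar A\bar A^\top$ and the index is $+1$, so Lemma 2.4 applies directly.

Otherwise, $P$ tends to the orthogonal projection $\Pi$ onto $\bar a^\perp$ as $\tau\to\infty$. The matrix $M$ has the same spectrum as $\bar B^\top P\bar A$, which tends to $-\bar A^\top\Pi\bar A$ by (1). This limit has a simple zero eigenvalue, and its other eigenvalues lie in $[-L^2,0)$. By Lemma 2.4 and continuity, the corresponding $d-1$ eigenvalues of $M$ give roots inside the unit disc.

The remaining eigenvalue is real, small and nonzero. Since the sign of $\det(-M)$ is the index, this eigenvalue is negative exactly when the index is $+1$. If it is positive, the associated roots of (2) are real. They differ from $\pm1$, since those values require $\nu=0$ or $\nu=-2/3$. $\square$

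### B.2 Proof of Lemma 3.7

Slices vary continuously: if $\ell_j\to\ell$ in $[0,1]$ and $w\in Z_\ell$, there are $w_j\in Z_{\ell_j}$ tending to $w$. To see this, move $w$ toward a row with $a_i=0$ or $a_i=1$. In particular, $\Sigma$ is closed.

Suppose the lemma fails. Then there are $\tau_j\to\infty$, orbits, and times $t_j\to\infty$ at which its conclusion is violated. Shift $t_j$ to $0$ and pass to a pointwise limit $(z_t,\hat z_t)_{t\in\mathbb Z}$. The limit lies in one slice $Z_\ell$.

Test each inequality of (5) with a point $w_j$ in the same slice as $z_t$ or $\hat z_t$, respectively. The term containing $\tau_j$ then vanishes. So the limit satisfies (5), and hence (6), with $H=\mathrm{Id}$ and $Z_\ell$ in place of $Z$.

The set $\Sigma\cap Z_\ell$ is nonempty, because a continuous variational inequality on a compact convex set has a solution. For $w$ in this set, (1) gives $\langle F(z_t),w-z_t\rangle=\langle F(w),w-z_t\rangle\ge0$. By (6), the quantity $E_t(w)=\|\hat z_t-w\|^2+\frac18d_t^2$ satisfies
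$$E_t(w)\le E_{t-1}(w)-\tfrac58d_t^2.$$
It is bounded, so $d_t\to0$ as $t\to-\infty$.

Let $w'$ be a limit point of $\hat z_t$ as $t\to-\infty$. By (5), $w'\in\Sigma\cap Z_\ell$. Then $E_t(w')$ is nonnegative and nonincreasing, and its lower limit at $-\infty$ is $0$. So it vanishes identically. Thus $d_0=0$ and $z_0\in\Sigma$, a contradiction. $\square$

### B.3 Proof of Lemma 3.8

Let $\Lambda$ be the finite set of values of $\lambda$ at equilibria. We may assume that $\delta$ is smaller than the distance between any two of them. By compactness, there is $g>0$ such that $\mathrm{Gap}(z)\le g$ implies $\operatorname{dist}(\lambda(z),\Lambda)\le\delta/4$. Put $\alpha=\min\{g/22,\delta/4,1/3\}$.

Let $\mu_t=\tau(\hat\lambda_t-\hat\lambda_{t-1})/\eta$. By (5), the triple $(\hat z_t,\mu_t,\hat\lambda_t)$ is $O(d_t)$-tilted, with a constant independent of $\tau$. Take $\tau$ so large that $\tau^{-1/2}\le\alpha/2$ and, by Lemma 3.7, these triples are eventually $\alpha$-tilted.

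Let $\ell$ satisfy $\operatorname{dist}(\ell,\Lambda)>\delta/2$. If $\hat\lambda_t$ crossed $\ell$ infinitely often in both directions, Lemma B.1 would give a profile with gap at most $g$ whose $\lambda$-value is within $\alpha/2$ of $\ell$. This is impossible. If $\hat\lambda_t\to\ell$, then $\mu_t\to0$ and eventually $\mathrm{Gap}(\hat z_t)\le g$. This is also impossible.

So every point of $[\liminf\hat\lambda_t,\limsup\hat\lambda_t]$ is within $\delta/2$ of $\Lambda$. Being connected, this interval lies within $\delta/2$ of a single point of $\Lambda$. The lemma follows because $|\lambda_t-\hat\lambda_t|\le\delta/8$. $\square$

### B.4 Proof of Lemma 3.9

Define $q\in T_J$, $c\in T_I$ and $\beta\in\mathbb R$ by
$$\bar Aq=\bar a,\qquad \bar A^\top c=\bar b,\qquad \beta=a^\top c=b^\top q.$$
By (1), $\bar B=-(\mathrm{Id}-\bar ac^\top)\bar A$. So $\beta\ne1$, and the index of $z^\star$ is the sign of $1-\beta$.

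Write $\lambda^\star=\lambda(z^\star)$, $s_t=\lambda_t-\lambda^\star$ and $\hat s_t=\hat\lambda_t-\lambda^\star$. Constants below depend only on the game and $\eta$. We choose a small $\alpha>0$ first, then a small $\delta$, and then a large $\tau$.

**Step 1: the orbit stays near a line.** Let $z\in\Sigma\cap Z_{\lambda^\star}$. By (1),
$$0\ge\langle F(z),z^\star-z\rangle=\langle F(z^\star),z^\star-z\rangle\ge0.$$
So $z$ is supported on $I$ and $J$, and $z^\star$ also maximizes $\langle F(z),\cdot\rangle$ over the slice. Hence $B^\top x\perp T_J$ and $Ay\perp T_I\cap a^\perp$. By regularity, $x=x^\star$ and $y\in y^\star+\mathbb Rq$.

Since $\Sigma$ is compact, Lemma 3.7 lets us arrange that for all large $t$,
$$d_t\le\alpha,\qquad |s_t|\le\alpha,\qquad \operatorname{dist}\big(z_t,\;z^\star+\mathbb R(0,q)\big)\le\alpha. \tag{7}$$
We consider only such $t$. In particular, $x_t$ and $\hat x_t$ are positive on $I$, so the row components of the vectors in (5) are orthogonal to $T_I$.

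Suppose $\bar a\ne0$, and let $\xi_t=q^\top(\hat y_t-y^\star)/\|q\|^2$. Pair these row components with $p=\bar a/\|\bar a\|^2$. Since $a^\top p=1$ and $p^\top A(y^\star+\theta q)=\theta$, we obtain
$$\tau(s_t-\hat s_{t-1})=\eta\xi_t+O(\alpha),\qquad \tau(\hat s_t-\hat s_{t-1})=\eta\xi_t+O(\alpha). \tag{8}$$
Subtracting the two exact equations behind (8) gives
$$\tau(\hat s_t-s_t)=\eta\,p^\top A(y_t-y_{t-1})-p^\top(\hat x_t-x_t)=O(d_t+d_{t-1}). \tag{9}$$

**Step 2: the case $\beta<1$.** Use the moving comparator $w_t=(x^\star+s_tc,\;y^\star)$, which lies in $Z$ for small $\alpha$. By (1) and $c^\top Ay^\star=0$,
$$\langle F(z_t),w_t-z_t\rangle=\langle F(z^\star),z^\star-z_t\rangle+s_t(A^\top c-b)^\top(y_t-y^\star).$$
By regularity, the first term is at least $\gamma\,(x_t(I^c)+y_t(J^c))$ for a constant $\gamma>0$. The vector $A^\top c-b$ is constant on $J$, so the second term is $O(\alpha)\,y_t(J^c)$. Therefore
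$$\langle F(z_t),w_t-z_t\rangle\ge\gamma\,x_t(I^c). \tag{10}$$

Let $\zeta_t=c^\top(\hat x_t-x^\star)$ and $\Phi_t=\|\hat z_t-z^\star\|_H^2-\tau\beta\hat s_t^2-2\hat s_t\zeta_t$. Expanding the squares gives
$$\|w_t-\hat z_{t-1}\|_H^2-\|w_t-\hat z_t\|_H^2=\Phi_{t-1}-\Phi_t+\beta(e_t^2-d_t^2)-2\tau\beta(\hat s_t-s_t)^2+r_t, \tag{11}$$
where $r_t=2(s_t-\hat s_t)\zeta_t-2(s_t-\hat s_{t-1})\zeta_{t-1}$. We bound the last two terms.

For large $\tau$, we have $2\tau|\beta|(\hat s_t-s_t)^2\le\frac18(d_t^2+d_{t-1}^2)$. This follows from (9) if $\bar a\neq0$, and from $\beta=0$ otherwise.

For the remainder, the definition of $e_t$ gives
$$|r_t|=O\big(\tau^{-1/2}e_t(\|x_t-x^\star\|+d_t)\big).$$
There are two possibilities.

- *$\hat y_t$ is positive on $J$.* By (5), the vector $\eta B^\top(x_t-x^\star)-(\hat y_t-\hat y_{t-1})$ is orthogonal to $T_J$. Since $\bar B$ is invertible, $\|x_t-x^\star\|=O(d_t+x_t(I^c))$. Using $d_t\le e_t\le1$, we get $|r_t|=O(\tau^{-1/2})(e_t^2+x_t(I^c))$.
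- *$\hat y_t$ vanishes somewhere on $J$.* Then $\hat y_t$ is at least a constant distance from $y^\star$. By (7), $q\ne0$ and $|\xi_t|$ is at least a positive constant. By (8), so is $\tau|\hat s_t-\hat s_{t-1}|$. Hence $\tau^{-1/2}=O(e_t)$, and (7) gives $|r_t|=O(\alpha)e_t^2$.

Put $\kappa=\min\{1-\beta,3/8\}$. For small $\alpha$ and large $\tau$, both possibilities give $|r_t|\le\frac\kappa2e_t^2+2\eta\gamma\,x_t(I^c)$. Substituting (10), (11) and these bounds into (6) yields
$$\big(\Phi_{t-1}+\tfrac14d_{t-1}^2\big)-\big(\Phi_t+\tfrac14d_t^2\big)\ \ge\ (1-\beta)(e_t^2-d_t^2)+\tfrac38d_t^2-\tfrac\kappa2e_t^2\ \ge\ \tfrac\kappa2e_t^2 .$$
For fixed $\tau$, the sequence $\Phi_t$ is bounded. Hence $\sum_te_t^2<\infty$ and $d_t\to0$.

**Step 3: the case $\beta>1$.** Here $\bar a\ne0$. Fix a small constant $r>0$, and take $\alpha$ much smaller than $r$.

Suppose $|\xi_{t-1}|\le2r$. By (7) and (8), both $z_t$ and $\hat z_t$ are within $O(r)$ of $z^\star$, and both vectors in (5) are within $O(r)$ of $\eta F(z^\star)$. By regularity, $z_t$ and $\hat z_t$ have supports exactly $I$ and $J$. Pairing the column update with $q$ and using (1) then gives
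$$\xi_t-\xi_{t-1}=\frac{\eta\,(x_t-x^\star)^\top Bq}{\|q\|^2}=\frac{\eta(\beta-1)}{\|q\|^2}\,s_t\qquad\text{whenever }|\xi_{t-1}|\le2r. \tag{12}$$
Also, by (8) and (9),
$$s_{t+1}\ge s_t+\frac{\eta r}{2\tau}\qquad\text{whenever }\xi_t\ge r. \tag{13}$$
Since $s_t$ is bounded, $\xi_t$ cannot remain at least $r$ forever.

Suppose there is an upward crossing $\xi_{t-1}<r\le\xi_t$. The steps of $\xi$ are $O(\alpha)$, so (12) applies and gives $s_t>0$. The conditions $\xi_t\ge r$ and $s_t>0$ then persist. Indeed, (13) gives $s_{t+1}>0$. If $\xi_t\le2r$, then (12) gives $\xi_{t+1}>\xi_t$. Otherwise $\xi_{t+1}\ge2r-O(\alpha)\ge r$. So $\xi_t\ge r$ forever, which we have just excluded.

Thus eventually $\xi_t<r$, and by symmetry eventually $\xi_t>-r$. From then on the supports are $I$ and $J$, so the orbit obeys (4) exactly. It is bounded, and by Lemma B.2 this linear recursion has no eigenvalue of modulus one. Hence the orbit converges to $z^\star$, and $d_t\to0$. $\square$

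### B.5 Proofs of Theorem 3.10 and Proposition 3.11

*Proof of Theorem 3.10.* Take the smallest $\delta$ supplied by Lemma 3.9 over the finitely many equilibria. Choose $\tau_0$ large enough for Lemmas 3.8, 3.9 and B.2. Every orbit then has $d_t\to0$, so it converges geometrically by Lemma 2.5. Lemma B.2 identifies the attracting equilibria. $\square$

*Proof of Proposition 3.11.* We may assume that $\epsilon$ is below a small absolute constant. Split the rounds $t\ge2$ into windows $\{s+1,\dots,s+K\}$. For each window, set
$$\mu=\frac{\tau(\hat\lambda_{s+K}-\hat\lambda_s)}{\eta K},\qquad \ell=\frac{\hat\lambda_s+\hat\lambda_{s+K}}2 .$$
Summing (6) over the window gives
$$\frac1K\sum_t\langle F(z_t),w-z_t\rangle\le\mu(\lambda(w)-\ell)+\frac5{2\eta K}\qquad\text{for all }w\in Z.$$
Within a window, $\lambda$ varies by at most $K\tau^{-1/2}=\epsilon$. By (1), the window average together with $\mu$ and $\ell$ is therefore $O(\epsilon)$-tilted.

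If $|\mu|\le\epsilon$, this average is an $O(\epsilon)$-NE. If $\mu$ changes sign between consecutive windows, Lemma B.1 gives an $O(\epsilon)$-NE. Until one of these events occurs, $\hat\lambda$ advances by at least $\eta\epsilon K/\tau$ per window in a fixed direction. Since $\hat\lambda\in[0,1]$, this lasts at most $\tau/(\eta\epsilon)+O(K)=O(\eta^{-3}\epsilon^{-5})$ rounds. $\square$
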